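# Generalized Bayes Minimax Estimation of a Normal Mean Vector When the Covariance Rank Exceeds the Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean of a $p$-variate normal distribution is estimated under the quadratic loss weighted by the Moore-Penrose inverse of an unknown covariance matrix of rank $r$. A Wishart matrix with $n$ degrees of freedom is available. For $r\le n$, Tsukuma and Kubokawa obtained an integral inequality for minimaxity and a class of generalized Bayes minimax estimators. They left the construction of such estimators for $r>n$ unsolved. This paper establishes both results for all $p\ge r>n\ge3$. An explicit family of Chételat-Wells type shrinkage estimators is shown to be generalized Bayes, and its minimax members are determined exactly. Some members have strictly smaller risk than the Chételat-Wells version of the James-Stein estimator at every parameter value. The priors are improper and make the posterior expected loss infinite outside an $n$-dimensional affine subspace determined by the data. For $p=r$, a failure of local integrability of the precision moments is shown to be unavoidable for these estimators.

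*AMS 2020 subject classifications:* Primary 62C10, 62C20; secondary 62H12, 62J07.

*Key words and phrases:* Generalized Bayes estimator, high dimension, integral inequality, James-Stein estimator, minimaxity, Moore-Penrose inverse, Poisson kernel, singular Wishart distribution.

## 1 Introduction

A sample covariance matrix may be singular because the population covariance matrix is singular, or because the sample is too small. When only the first cause is present, the data reveal the range of the covariance matrix, and the usual Bayesian calculations can be carried out on that range. Under the second cause this is no longer possible. This paper constructs generalized Bayes minimax shrinkage estimators of the mean in the second situation.

For a nonsingular sample covariance matrix, generalized Bayes minimax estimators go back to Lin and Tsai (1973). Kubokawa (1991, 1994) gave generalized Bayes improvements on the James-Stein (1961) estimator under unknown scale. Yuasa and Kubokawa (2021) obtained generalized Bayes minimax estimators of a mean matrix when the degrees of freedom are at least the dimension.

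For larger dimensions, Chételat and Wells (2012) proved the minimaxity of a Baranchik (1970) type class, and Foroushani and Nkurunziza (2023) revisited an integrability step in that proof. Tsukuma and Kubokawa (2015) treated mean matrices. Tsukuma and Kubokawa (2014) allowed the covariance matrix itself to be singular, and their paper is the closest to the present one.

The model is
$$X=\theta+BZ_0,\qquad Y=ZB^t,\qquad S=Y^tY. \tag{1.1}$$
Here the $r$-vector $Z_0$ and the $n\times r$ matrix $Z$ have independent standard normal entries. The vector $\theta\in\mathbb R^p$ and the $p\times r$ matrix $B$ of full column rank are unknown, and $\Sigma=BB^t$. The risk $R(\delta,\theta|\Sigma)$ of an estimator $\delta$ is the expectation of
$$L(\delta,\theta|\Sigma)=(\delta-\theta)^t\Sigma^+(\delta-\theta), \tag{1.2}$$
where $\Sigma^+$ is the Moore-Penrose inverse. The Chételat-Wells class consists of the estimators
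$$\delta^{CW}_\phi=X-\frac{\phi(F)}{F}SS^+X,\qquad F=X^tS^+X. \tag{1.3}$$

For $r\le n$, Tsukuma and Kubokawa (2014, Theorems 3.1 and 3.2, Proposition 4.1) gave a differential inequality for minimaxity, a less restrictive integral inequality, and generalized Bayes minimax estimators. For $r>n$ they obtained only the first of these, and their Section 5 describes the construction of a generalized Bayes minimax estimator as hard. We know of no later construction that improves on $X$.

We assume from now on that
$$p\ge r>n,\qquad q=r-n,\qquad m=q+1 .$$
For $a>c>0$ and $k\ge0$, define
$$\phi_{a,c,k}(F)=\frac{a\tau(F)}{a+k-a\tau(F)},\qquad
\tau(F)=\frac{\int_0^{F/(1+F)}t^{c/2}(1-t)^{(a-c)/2-1}dt}{\int_0^{F/(1+F)}t^{c/2-1}(1-t)^{(a-c)/2-1}dt}. \tag{1.4}$$
The main result is that (1.3) with $\phi=\phi_{a,c,k}$ is generalized Bayes whenever $a>n-1$ and $k\ge(n+1)m$ is an integer. For $n\ge3$, it is minimax if and only if
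$$\frac{c}{a+k-c}\le\frac{2(n-2)}{r-n+3}. \tag{1.5}$$
If moreover $a=rk$ and $c=(n-2)k$, its risk is everywhere below that of the James-Stein type estimator with $\phi\equiv(n-2)/(r-n+3)$. No admissibility is claimed.

Section 2 shows that, conditionally on the affine subspace determined by the data, (1.1) is a nonsingular model with $n$ and $r$ interchanged. Section 3 uses this to derive the integral inequality and the risk properties of (1.4). Section 4 constructs the priors, including an elementary one for a generalized inverse other than $S^+$. Section 5 treats unknown rank and shows why priors with locally integrable precision moments cannot give the main result.

## 2 Estimation When the Rank Exceeds the Degrees of Freedom

### 2.1 The observed flat and its centres

Let $\mathcal L$ be the column space of $S$, which has dimension $n$ with probability one. We call $\mathcal A=X+\mathcal L$ the *observed flat*.

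**Definition 2.1** *A centre is a Borel map $o$ that assigns to each $n$-dimensional affine subspace of $\mathbb R^p$ one of its points. With $o=o(\mathcal A)$, put*
$$\delta_{\phi,o}=X-\frac{\phi(F)}F(X-o),\qquad F=(X-o)^tS^+(X-o), \tag{2.1}$$
*and put $\delta_{\phi,o}=X$ when $F=0$.*

The *Moore-Penrose centre* is the point $(I_p-SS^+)X$ of $\mathcal A$ nearest to the origin. For this centre, (2.1) equals (1.3).

For a second example, take the lexicographically first set of $n$ indices whose principal submatrix of $S$ is nonsingular. This set depends only on $\mathcal L$. The *pivot centre* is the point of $\mathcal A$ whose coordinates with these indices vanish. Let $S^-$ be the generalized inverse obtained by inverting that submatrix and filling the other entries with zeros. For the pivot centre, $X-o=SS^-X$ and $F=X^tS^-X$.

### 2.2 A conditional nonsingular model

Let the columns of a $p\times n$ matrix $H$ be a basis of $\mathcal L$, chosen as a Borel function of $\mathcal L$. Define $U$ and $W$ by
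$$X=o+HU,\qquad S=HWH^t .$$
Then $F=U^tW^{-1}U$. The Wishart part of the next proposition is implicit in the singular Wishart density of Uhlig (1994) and Srivastava (2003).

**Proposition 2.1** *For fixed $(\theta,\Sigma)$, there are a vector $\xi$, a positive definite matrix $\Psi$ and a scalar $L_\perp$, all functions of $\mathcal A$, with the following properties.*

(1) *Given $\mathcal A$, the statistics $U$ and $W$ are independent, with $U\sim\mathcal N_n(\xi,\Psi)$ and $W\sim\mathcal W_n(r,\Psi)$.*

(2) *$\Psi^{-1}=H^t\Sigma^+H$, $L_\perp\sim\chi^2_q$, and for every $d\in\mathbb R^n$,*
$$L(o+Hd,\theta|\Sigma)=(d-\xi)^t\Psi^{-1}(d-\xi)+L_\perp .$$

**Proof.** Let $\mathcal M$ be the row space of $Z$. Let the columns of an $r\times n$ matrix $R$ be an orthonormal basis of $\mathcal M$, chosen as a Borel function of $\mathcal M$. In the polar decomposition $Z=(ZZ^t)^{1/2}Q^t$, the factor $Q$ is independent of $ZZ^t\sim\mathcal W_n(r,I_n)$. We have $Q=RO$ for an orthogonal matrix $O$ determined by $Q$. Hence
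$$Z^tZ=RVR^t,\qquad V=OZZ^tO^t .$$
Conditioning on $Q$ shows that $V\sim\mathcal W_n(r,I_n)$ independently of $(\mathcal M,Z_0)$.

Put $Z_\perp=(I_r-RR^t)Z_0$. Since $\mathcal A=\theta+B(Z_\perp+\mathcal M)$, conditioning on $\mathcal A$ is the same as conditioning on $(\mathcal M,Z_\perp)$. Given this pair, $R^tZ_0\sim\mathcal N_n(0,I_n)$ independently of $V$.

Define a nonsingular matrix $J$ and a vector $\xi$ by $BR=HJ$ and $\theta+BZ_\perp=o+H\xi$. Then $U=\xi+JR^tZ_0$ and $W=JVJ^t$, which gives (1) with $\Psi=JJ^t$. Finally, $B^t\Sigma^+B=I_r$ and
$$o+Hd-\theta=B\{RJ^{-1}(d-\xi)+Z_\perp\}.$$
This gives (2) with $L_\perp=\|Z_\perp\|^2$. □

### 2.3 Minimax and generalized Bayes estimation

The estimator $X$ has constant risk $r$. If $\Sigma$ is fixed and $\theta$ is restricted to its range, the problem is that of an $r$-variate normal mean with known covariance, whose minimax risk is $r$. Thus an estimator is minimax exactly when its risk never exceeds $r$.

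**Definition 2.2** *An estimator $\delta$ is generalized Bayes with respect to a $\sigma$-finite measure $\Pi$ on $\{(\theta,\Sigma):\operatorname{rank}\Sigma=r\}$ if the following hold.*

(1) *The marginal measure of $(X,Y)$ has a Lebesgue density $M$ on $\mathbb R^{(n+1)p}$ that is finite and positive almost everywhere.*

(2) *For almost every $(X,Y)$, the posterior expected loss is finite at $\delta(X,Y)$ and has this point as its unique minimizer over $\mathbb R^p$.*

When $r<p$, condition (1) excludes priors that fix the range of $\Sigma$. This is appropriate because the data do not reveal that range when $r>n$.

## 3 Risk Identities and Classes of Minimax Estimators

In this section $n\ge3$. Write $\Delta(\phi)=R(\delta_{\phi,o},\theta|\Sigma)-r$ and $T=(X-o)^t\Sigma^+(X-o)/F$.

**Theorem 3.1** *Let $p\ge r>n\ge3$. For every centre and every bounded Borel function $\phi$, the risk of $\delta_{\phi,o}$ is finite and*
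$$\Delta(\phi)=E\Big[\frac TF\,\mathcal I(F)\Big],\qquad
\mathcal I(F)=\phi(F)\{\phi(F)+2\}-(r+1)\int_0^1z^{m/2}\phi(F/z)\,dz. \tag{3.1}$$
*In particular, $\delta_{\phi,o}$ is minimax if $\mathcal I\le0$. If $\phi$ also has a bounded continuous derivative, then*
$$\Delta(\phi)=E\Big[\frac{\{(m+2)\phi(F)-2(n-2)\}\phi(F)}F-4\phi'(F)\{1+\phi(F)\}\Big]. \tag{3.2}$$

**Theorem 3.2** *Let $p\ge r>n\ge3$, $a>c>0$, $k\ge0$ and $\phi=\phi_{a,c,k}$.*

(1) *Under (1.5), the risk of $\delta_{\phi,o}$ is everywhere less than $r$, for every centre.*

(2) *If (1.5) fails, $\delta_\phi^{CW}$ is not minimax.*

(3) *Suppose that*
$$c=\frac{(n-2)(a+k)}{r+1},\qquad a+k>r+1+\frac{nk}2. \tag{3.3}$$
*Then, for every centre and every $(\theta,\Sigma)$, we have $\Delta(\phi)<\Delta(\phi^{JS})$, where $\phi^{JS}\equiv(n-2)/(r-n+3)$.*

For the Moore-Penrose centre, (3.2) is due to Chételat and Wells (2012) and Tsukuma and Kubokawa (2014, Proposition 5.2). Part (1) of Theorem 3.2 is a routine consequence of (3.2). Identity (3.1) carries the integral inequality of Kubokawa (2009) and Tsukuma and Kubokawa (2014) to the case $r>n$. As in those papers, it allows shrinkage functions that are not monotone.

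**Corollary 3.1** *Let $p\ge r>n\ge3$ and $s\ge0$. If $F^s\phi(F)$ is nondecreasing and*
$$0\le\phi(F)\le\frac{2(n-2-2s)}{r-n+3+2s},$$
*then $\delta_{\phi,o}$ is minimax for every centre.*

Indeed, $\phi(F/z)\ge z^s\phi(F)$ for $0<z<1$, so $\mathcal I\le\phi\{\phi+2-2(r+1)/(m+2+2s)\}\le0$. The corresponding bound from (3.2) has the larger denominator $r-n+3+4s$.

The proof of Theorem 3.2 needs the following lemma.

**Lemma 3.1** *Put $\phi=\phi_{a,c,k}$, $A=a+k$, $v=F/(1+F)$ and $y=\phi/(1+\phi)=a\tau/A$. Then*
$$\frac{dy}{dv}=\frac{(av-Ay)(c/A-y)}{2v(1-v)},\qquad \lim_{v\to0}\frac yv=\frac{ac}{A(c+2)}. \tag{3.4}$$
*The function $\phi$ increases from $0$ to $c/(A-c)$ and has a positive bounded derivative. Under (3.3), $\phi>\phi_0$ on $(0,\infty)$, where $\phi_0=\phi_{r+1,n-2,0}$.*

**Proof.** Integrating the derivative of $t^{c/2}(1-t)^{(a-c)/2}$ over $(0,v)$ gives
$$\frac{v^{c/2}(1-v)^{(a-c)/2}}{\int_0^vt^{c/2-1}(1-t)^{(a-c)/2-1}dt}=\frac{c-a\tau}2. \tag{3.5}$$
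Hence $d\tau/dv=(v-\tau)(c-a\tau)/\{2v(1-v)\}$, which is the equation in (3.4). The limit in (3.4) follows directly from (1.4). Also $0<\tau<\min(v,c/a)$, and $\tau\to c/a$ as $v\to1$. Since $\phi'(F)=(1-v)^2(1-y)^{-2}dy/dv$, the assertions about $\phi$ and $\phi'$ follow.

Assume (3.3) and put $y_0=\phi_0/(1+\phi_0)$. The constant $c/A$ equals $(n-2)/(r+1)$ for both $y$ and $y_0$. The inequality $2(A-r-1)>nk$ is equivalent to $ac/\{A(c+2)\}>(n-2)/n$. Thus $y>y_0$ for small $v$.

The function $y_0$ is the mean of the density proportional to $t^{n/2-2}(1-t)^{m/2}$ on $(0,v)$. The second factor is decreasing, so $y_0\le(n-2)v/n$. At a first point where $y=y_0$, equation (3.4) shows that $d(y-y_0)/dv$ has the sign of
$$(A-r-1)(v-y_0)-kv\ \ge\ \{2(A-r-1)/n-k\}v>0 .$$
This is impossible at a first zero of a function that is positive to its left. □

**Proof of Theorem 3.1.** Condition on $\mathcal A$, and put $V=\Psi^{-1/2}U$ and $\zeta=\Psi^{-1/2}\xi$. By Proposition 2.1 and the standard distribution theory of Hotelling's statistic,
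$$V\sim\mathcal N_n(\zeta,I_n),\qquad T\sim\chi^2_m,\qquad F=\|V\|^2/T,$$
with $V$ and $T$ independent. With $\psi(F)=\phi(F)/F$, the conditional risk difference is
$$E[\psi^2(F)\|V\|^2-2\psi(F)V^t(V-\zeta)].$$
Since $E\|V\|^{-2}\le1/(n-2)$, all conditional expectations below are bounded uniformly in $\zeta$. It therefore suffices to prove the identities conditionally.

Let $f_m$ be the $\chi^2_m$ density, and put
$$g(s)=E[\psi(s/T)]=\int_0^\infty\psi(1/t)\,sf_m(st)\,dt.$$
Differentiation under the integral gives $2sg'(s)=E[(m-T)\psi(s/T)]$. Both $g(s)$ and $sg'(s)$ are bounded by a constant times $1/s$. As $n\ge3$, the field $x\mapsto g(\|x\|^2)x$ is weakly differentiable, and the identity of Stein (1981) gives
$$E[\psi(F)V^t(V-\zeta)]=E[(n+m-T)\psi(F)].$$
Using $n+m=r+1$, we obtain
$$\Delta(\phi)=E\Big[\frac{T\phi(F)\{\phi(F)+2\}-2(r+1)\phi(F)}{F}\Big]. \tag{3.6}$$

For fixed $s=\|V\|^2$, the substitution $t=Tz$ and Fubini's theorem give
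$$E\Big[T\int_0^1z^{m/2-1}\psi\Big(\frac s{Tz}\Big)dz\Big]
=\int_0^\infty\psi(s/t)f_m(t)\,e^{t/2}\int_t^\infty e^{-x/2}dx\,dt=2g(s).$$
Substitution in (3.6) proves (3.1). For (3.2), apply the chi-square identity $E[Th(F)]=E[mh(F)-2Fh'(F)]$ to $h=\phi(\phi+2)/F$ in (3.6). □

**Proof of Theorem 3.2.** Write $\phi_\infty=c/(a+k-c)$. Under (1.5), Lemma 3.1 shows that the integrand in (3.2) is negative. This proves (1).

For (2), let $\Sigma$ be an orthogonal projection of rank $r$, and let $\theta$ tend to infinity in its range. Then $TF=\|SS^+X\|^2=\beta\|X\|^2$, where $\beta$ has the beta distribution with parameters $n/2$ and $q/2$. The variables $X$, $\beta$ and $T$ are independent, and $E[1/\beta]<\infty$.

The ratio $\|\theta\|^2/\|X\|^2$ tends to one in probability. Its mean is at most one, because $\|x\|^{-2}$ is superharmonic in dimension $r\ge4$. It therefore tends to one in $L^1$. Since $F\to\infty$ in probability, (3.6) yields
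$$\|\theta\|^2\Delta(\phi)\to E[1/\beta]\;m\phi_\infty\{(m+2)\phi_\infty-2(n-2)\}.$$
The limit is positive when (1.5) fails.

For (3), we use the method of Kubokawa (1994) conditionally on $\mathcal A$. Let $f_\zeta$ be the conditional density of $F$, and put $J_\zeta(w)=\int_0^wf_\zeta(t)t^{-1}dt$. Under (3.3), $\phi_\infty=\phi^{JS}$. By the conditional form of (3.2) and Fubini's theorem, the conditional value of $\Delta(\phi^{JS})-\Delta(\phi)$ is
$$\int_0^\infty2\phi'(w)\{1+\phi(w)\}\Big[\{(r+1)y(w)-(n-2)\}J_\zeta(w)+2f_\zeta(w)\Big]dw, \tag{3.7}$$
where $y=\phi/(1+\phi)$.

The central density is $f_0(w)\propto w^{n/2-1}(1+w)^{-(r+1)/2}$. The ratio $f_\zeta/f_0$ is nondecreasing, being a power series in $w/(1+w)$ with nonnegative coefficients. Together with (3.5) for $\phi_0$, this gives
$$\frac{2f_\zeta(w)}{J_\zeta(w)}\ge\frac{2f_0(w)}{J_0(w)}=n-2-(r+1)y_0(w).$$
The bracket in (3.7) is therefore at least $(r+1)(y-y_0)J_\zeta$, which is positive by Lemma 3.1. □

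## 4 Generalized Bayes Minimax Estimators

### 4.1 Estimators with a continuous centre

Split a vector $z\in\mathbb R^p$ into blocks $z_1,z_2,z_3$ of sizes $n$, $q$ and $p-r$. When $p=r$, everything involving the third block is omitted. Partition the augmented data matrix as
$$\begin{pmatrix}1&X^t\\0&Y\end{pmatrix}=(D,N_2,N_3),$$
where $D$ is square with columns indexed by $0,\dots,n$, and $N_2$ has $q$ columns. The matrix $D$ is nonsingular Lebesgue almost everywhere, and we work on that set. With $C=(C_2,C_3)=D^{-1}(N_2,N_3)$,
$$\mathcal A=\{z:(z_2^t,z_3^t)=(1,z_1^t)C\}.$$

Let $\mu=\mu(C)$ be the first block of $o(\mathcal A)$. We call the centre *continuous* if $\mu$ is continuous on $\mathbb R^{(n+1)\times(p-n)}$. The Moore-Penrose centre is continuous, and the pivot centre has $\mu\equiv0$.

Choose $H$ with first block $I_n$. Then $W$ is the leading $n\times n$ block of $S$, and
$$|W|=|D|^2,\qquad U=X_1-\mu,\qquad F=U^tW^{-1}U .$$

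**Theorem 4.1** *Let $p\ge r>n$, $c>0$ and $a>\max(c,n-1)$, and let $k\ge(n+1)m$ be an integer. For every continuous centre, $\delta_{\phi,o}$ with $\phi=\phi_{a,c,k}$ is generalized Bayes.*

**Corollary 4.1** *In addition to the assumptions of Theorem 4.1, let $n\ge3$. The generalized Bayes estimator $\delta^{CW}_\phi$ is minimax if and only if (1.5) holds. For $a=rk$ and $c=(n-2)k$, it is minimax and has strictly smaller risk than*
$$X-\frac{n-2}{r-n+3}\,\frac{SS^+X}{X^tS^+X}$$
*at every $(\theta,\Sigma)$.*

The corollary follows from Theorem 3.2, because the last choice of $a$ and $c$ satisfies (3.3) for every $k\ge2$.

To obtain (2.1) from a prior of the Strawderman (1971) and Lin-Tsai (1973) type, one would like to centre the prior for $\theta_1$ at $\mu(C)$. But $\mu(C)$ depends on the data. We therefore arrange for the required function of $C$ to come from the likelihood, when the other parameters are integrated out. Lemma 4.1 produces Poisson kernels in this way, and Lemma 4.2 assembles them into the required function. The precision matrix will be a sum of positive semidefinite terms, a device familiar from Kiefer and Schwartz (1965).

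For a quadratic form $K(w,z)$ in $w=(w_0,\dots,w_n)^t$ and $z\in\mathbb R^q$, let $\langle K\rangle$ be the sum of its values at the $n+1$ rows of $(D,N_2)$. For $\delta\in\mathbb R^p$, put
$$K[\delta]=K((1,\delta_1^t)^t,\delta_2),\qquad \rho(\delta)=1+(\delta_1-X_1)^tW^{-1}(\delta_1-X_1).$$
Let $P_\varepsilon(z)\propto\varepsilon(\varepsilon^2+\|z\|^2)^{-m/2}$ be the Poisson kernel on $\mathbb R^q$, normalized to be a probability density. Write $C_{2,i}^t$ for row $i$ of $C_2$, and $w_{-i}$ for $w$ with $w_i$ deleted.

**Lemma 4.1** *In each part, the constant of proportionality depends only on the dimensions, and $E$ refers to the integrand normalized to be a probability density.*

(1) *Let $K=\|\Lambda w\|^2$ with $\Lambda\in\mathbb R^{j\times(n+1)}$. Then $\int e^{-\langle K\rangle/2}d\Lambda\propto|W|^{-j/2}$, and $EK[\delta]=j\rho(\delta)$ for all $\delta$.*

(2) *Fix $i\in\{0,\dots,n\}$, $\varepsilon>0$ and $t_i\in\mathbb R^q$. For $\gamma_i>0$ and $\Lambda_i\in\mathbb R^{m\times n}$, let*
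$$K_i(w,z)=\gamma_i\left\|\binom{\varepsilon w_i}{z-w_it_i}-\Lambda_iw_{-i}\right\|^2,\qquad
d\pi_i=\varepsilon\gamma_i^{(n+1)m/2-1}d\gamma_i\,d\Lambda_i .$$
*Then*
$$\int e^{-\langle K_i\rangle/2}d\pi_i\propto|W|^{-m/2}P_\varepsilon(C_{2,i}-t_i).$$
*Moreover, $EK_i[\delta]=m\rho(\delta)$ for $\delta\in\mathcal A$, and*
$$E\gamma_i=\frac{m}{\sigma_i^2(\varepsilon^2+\|C_{2,i}-t_i\|^2)},$$
*where $\sigma_i$ is the distance from column $i$ of $D$ to the span of its other columns.*

**Proof.** Define $\alpha\in\mathbb R^{n+1}$ by $(1,\delta_1^t)=\alpha^tD$. Then $\|\alpha\|^2=\rho(\delta)$, and $\delta_2^t=\alpha^tN_2$ if $\delta\in\mathcal A$. Part (1) follows by changing variables to $D\Lambda^t$, whose entries are then independent and standard normal.

For (2), let $D_i$ be column $i$ of $D$, and let $D_{-i}$ consist of the other columns. Put
$$\Xi=\gamma_i^{1/2}\{(\varepsilon D_i,\ N_2-D_it_i^t)-D_{-i}\Lambda_i^t\}.$$
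Then $\langle K_i\rangle=\operatorname{tr}\Xi\Xi^t$, and $K_i[\delta]=\alpha^t\Xi\Xi^t\alpha$ for $\delta\in\mathcal A$.

Let $e$ be the unit vector orthogonal to the columns of $D_{-i}$ with $e^tD_i=\sigma_i$. Since $N_2=DC_2$,
$$e^t\Xi=\gamma_i^{1/2}\sigma_i\,(\varepsilon,\ (C_{2,i}-t_i)^t).$$
Given $\gamma_i$, the coordinates of $\Xi$ in an orthonormal basis of $e^\perp$ form a standard normal $n\times m$ matrix. Integration over $\Lambda_i$ contributes $(2\pi/\gamma_i)^{nm/2}|D_{-i}^tD_{-i}|^{-m/2}$.

The remaining density of $\gamma_i$ makes $\gamma_i\sigma_i^2(\varepsilon^2+\|C_{2,i}-t_i\|^2)$ a $\chi_m^2$ variable. This gives $E\gamma_i$ and $E[\Xi\Xi^t]=mI_{n+1}$. It also gives the value of the integral, because $\sigma_i^2|D_{-i}^tD_{-i}|=|W|$. □

For $\mathbf t\in\mathbb R^{(n+1)\times q}$ with rows $t_i^t$, put $\mathbf P_\varepsilon(\mathbf t)=\prod_{i=0}^nP_\varepsilon(t_i)$, and let $\|\mathbf t\|$ be the Frobenius norm. Expansions of positive functions in Poisson kernels are classical; see Bonsall and Walsh (1989) and Hayman and Lyons (1990). We prove a version that includes a divergence property.

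**Lemma 4.2** *Let $h$ be continuous on $\mathbb R^{(n+1)\times q}$ with $\inf h>0$. There is a measure $\nu_h$, a countable sum of finite measures, such that for every $\mathbf x$,*
$$\int\mathbf P_\varepsilon(\mathbf x-\mathbf t)\,\nu_h(d\varepsilon,d\mathbf t)=h(\mathbf x),\qquad
\int\frac{\mathbf P_\varepsilon(\mathbf x-\mathbf t)}{\varepsilon^2+\|\mathbf x-\mathbf t\|^2}\,\nu_h(d\varepsilon,d\mathbf t)=\infty. \tag{4.1}$$
*If $h$ depends measurably on a parameter, $\nu_h$ can be chosen to do so too.*

**Proof.** Fix continuous functions $0\le\chi_j\le1$ that equal one on $\{\|\mathbf x\|\le j\}$ and have compact support. Start with $h_1=h$. Given a continuous $h_j$ with $l_j=\inf h_j>0$, put $g_j=\chi_jh_j/2$.

The convolution $\mathbf P_\varepsilon*g_j$ tends uniformly to $g_j$ as $\varepsilon\to0$. Let $\varepsilon_j$ be the largest member of $\{1,1/2,1/4,\dots\}$ such that
$$\varepsilon_j^2\le l_j,\qquad\sup|\mathbf P_{\varepsilon_j}*g_j-g_j|\le l_j/4 .$$
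Put $h_{j+1}=h_j-\mathbf P_{\varepsilon_j}*g_j$. Then $h_j/4\le h_{j+1}\le h_j$ everywhere, so the recursion continues. Also $h_{j+1}\le3h_j/4$ on $\{\|\mathbf x\|\le j\}$, so $h_j\to0$ pointwise.

Let $\nu_h$ be the sum over $j$ of the products of the unit mass at $\varepsilon_j$ with $g_j(\mathbf t)d\mathbf t$. The first identity in (4.1) follows by telescoping.

For the second, let $j\ge\|\mathbf x\|+1$. The part $\|\mathbf x-\mathbf t\|\le\varepsilon_j$ of the $j$th term is at least
$$\frac{l_j}{4\varepsilon_j^2}\int_{\|\mathbf t\|\le1}\mathbf P_1(\mathbf t)d\mathbf t\ \ge\ \frac14\int_{\|\mathbf t\|\le1}\mathbf P_1(\mathbf t)d\mathbf t .$$
Hence the series diverges.

All suprema and infima in the recursion can be taken over a countable dense set. Measurability in a parameter follows by induction on $j$. □

**Proof of Theorem 4.1.** The proof has four steps.

*Step (1). The prior.* Let $0<\eta<1$ and $\xi\in\mathbb R^n$, and let $\Omega$ be positive definite of order $n$. With $\Lambda$ having $k-(n+1)m$ rows, put
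$$K=K_*+\sum_{i=0}^nK_i+\|\Lambda w\|^2,\qquad K_*=(w_{-0}-w_0\xi)^t\Omega(w_{-0}-w_0\xi).$$
The form $K$ is nonnegative. It is positive definite on $\{w_0=0\}$: there $K_*=0$ forces $w=0$, and $K(0,z)=\sum_i\gamma_i\|z\|^2$.

Write $\delta^\circ$ for the first $r$ coordinates of $\delta$. Completing the square gives
$$K[\delta]=(\delta^\circ-\theta^\circ)^t\Omega^\circ(\delta^\circ-\theta^\circ)+\kappa, \tag{4.2}$$
with $\theta^\circ\in\mathbb R^r$, $\Omega^\circ$ positive definite and $\kappa\ge0$, all determined by $K$. In the $r$-variate model with mean $\theta^\circ$ and precision $\Omega^\circ$, the density of the data is $\lambda(K)e^{-\langle K\rangle/2}$, where
$$\lambda(K)=(2\pi)^{-r(n+1)/2}|\Omega^\circ|^{(n+1)/2}e^{\kappa/2}.$$

Let $G_1$ be an $(n+1)\times(p-r)$ matrix and $G_2$ a $q\times(p-r)$ matrix. Define $\mathcal N_p(\theta,\Sigma)$ as the image of $\mathcal N_r(\theta^\circ,(\Omega^\circ)^{-1})$ under the map that appends the block
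$$z_3^t=(1,z_1^t)G_1+z_2^tG_2. \tag{4.3}$$
Then $\Sigma$ has rank $r$. For $\delta$ in the support (4.3), the loss is the quadratic term of (4.2), that is,
$$L(\delta,\theta|\Sigma)=K[\delta]-\kappa. \tag{4.4}$$

For fixed $(G_1,G_2,\eta,\Omega,\xi)$, define a function of $\mathbf x\in\mathbb R^{(n+1)\times q}$ by
$$h(\mathbf x)=\exp(\|\mu_{\mathbf x}\|^3)\,\varphi_n\Big(\xi;\mu_{\mathbf x},\frac{1-\eta}\eta\Omega^{-1}\Big),\qquad\mu_{\mathbf x}=\mu(\mathbf x,\,G_1+\mathbf xG_2),$$
where $\varphi_n$ denotes the normal density. This function is continuous, and the cubic term ensures that $\inf h>0$.

Let $\Phi$ be the standard normal law of $G_2$. Define $\Pi$ as the image, under the map to $(\theta,\Sigma)$, of the measure
$$\frac1{\lambda(K)}\;dG_1\,\Phi(dG_2)\;\eta^{(c-n)/2-1}d\eta\;|\Omega|^{(a-n-1)/2}d\Omega\;d\xi\;\nu_h(d\varepsilon,d\mathbf t)\prod_{i=0}^nd\pi_i\;d\Lambda. \tag{4.5}$$
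This measure does not involve the data.

*Step (2). The marginal and the posterior.* Multiplying (4.5) by the density of the first $r$ coordinates of the data replaces $1/\lambda(K)$ by $e^{-\langle K\rangle/2}$. The remaining data are $N_3=DG_1+N_2G_2$. Change variables from $G_1$ to $N_3$, so that
$$G_1=C_3-C_2G_2,\qquad dG_1=|W|^{-(p-r)/2}dN_3 .$$

By Lemma 4.1, integration over $\Lambda$ and all the $(\gamma_i,\Lambda_i)$ gives a constant times $|W|^{-k/2}\mathbf P_\varepsilon(C_2-\mathbf t)$. By Lemma 4.2, integration against $\nu_h$ then gives $|W|^{-k/2}h(C_2)$. Here $\mu_{C_2}=\mu(C)$, whatever the value of $G_2$.

Thus $G_2$ has posterior law $\Phi$, independently of $(\eta,\Omega,\xi)$. The posterior density of the latter is proportional to
$$\eta^{(c-n)/2-1}|\Omega|^{(a-n-1)/2}\varphi_n\Big(\xi;\mu,\frac{1-\eta}\eta\Omega^{-1}\Big)
\exp\Big\{-\frac12(X_1-\xi)^t\Omega(X_1-\xi)-\frac12\operatorname{tr}\Omega W\Big\}.$$
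Normal and Wishart integration, with $a>n-1$, gives
$$\begin{gathered}
\xi\,|\,\Omega,\eta\sim\mathcal N_n(X_1-\eta U,(1-\eta)\Omega^{-1}),\qquad
\Omega\,|\,\eta\sim\mathcal W_n(a,(W+\eta UU^t)^{-1}),\\
\pi(\eta\,|\,X,Y)\propto\eta^{c/2-1}(1+\eta F)^{-a/2}.
\end{gathered} \tag{4.6}$$
The marginal density is
$$M\propto e^{\|\mu(C)\|^3}|W|^{-(a+k+p-r)/2}\int_0^1\eta^{c/2-1}(1+\eta F)^{-a/2}d\eta .$$
It is finite and positive whenever $D$ is nonsingular.

Choose a positive function of the data that is integrable against $M$. Its expectation under $(\theta,\Sigma)$ is positive and $\Pi$-integrable. Hence $\Pi$ is $\sigma$-finite.

Given $(G_2,\eta,\Omega,\xi)$, the posterior law of $(\varepsilon,\mathbf t)$ is $\mathbf P_\varepsilon(C_2-\mathbf t)\nu_h(d\varepsilon,d\mathbf t)/h(C_2)$. Given these variables as well, $\Lambda$ and the pairs $(\gamma_i,\Lambda_i)$ are independent with the laws in Lemma 4.1. We write $E^\pi$ for posterior expectation.

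*Step (3). Minimization on the flat.* The flat $\mathcal A$ lies in the support (4.3). By Lemma 4.1,
$$E^\pi\big[K[\delta]\,\big|\,G_2\big]=E^\pi[(\delta_1-\xi)^t\Omega(\delta_1-\xi)]+k\rho(\delta),\qquad\delta\in\mathcal A. \tag{4.7}$$
By (4.6), the right side is finite and does not depend on $G_2$. Since $0\le\kappa\le K[X]$, we also have $E^\pi\kappa<\infty$. By (4.4), the posterior expected loss on $\mathcal A$ equals (4.7) minus a finite constant.

The block $\delta_1$ parametrizes $\mathcal A$, and (4.7) is a strictly convex quadratic function of it. We have $(W+\eta UU^t)^{-1}U=W^{-1}U/(1+\eta F)$. Half the gradient of (4.7) at $\delta_1=X_1-\psi U$ is therefore
$$\Big\{aE^\pi\Big[\frac{\eta-\psi}{1+\eta F}\Big]-k\psi\Big\}W^{-1}U .$$
The substitution $t=\eta F/(1+\eta F)$ in (4.6) shows that $E^\pi[\eta F/(1+\eta F)]=\tau(F)$. The gradient thus vanishes when $F\psi=a\tau/(a+k-a\tau)$. Hence $\delta_{\phi,o}$ is the unique minimizer on $\mathcal A$.

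*Step (4). Points outside the flat.* Let $\delta=\delta^{(0)}+d$, where $\delta^{(0)}\in\mathcal A$, $d\perp\mathcal L$ and $d\ne0$. The first blocks of vectors in $\mathcal L$ fill $\mathbb R^n$, so $(d_2,d_3)\ne0$. Therefore $d_2+G_2d_3\ne0$ for $\Phi$-almost every $G_2$. Fix such a $G_2$.

The range of $\Sigma$ is
$$\mathcal L+\{(0,z,G_2^tz):z\in\mathbb R^q\},$$
which depends only on the data and $G_2$. The orthogonal projection of $d$ on this range is nonzero and orthogonal to $\mathcal L$. It thus equals $\ell+(0,z,G_2^tz)$ with $\ell\in\mathcal L$ and $z\ne0$.

Replacing $d$ by its projection does not change the loss. The inequality $\|x+x'\|^2\ge\|x\|^2/2-\|x'\|^2$, applied in the seminorm defined by $\Sigma^+$, gives
$$L(\delta,\theta|\Sigma)\ge\tfrac12\gamma_0\|z\|^2-L(\delta^{(0)}+\ell,\theta|\Sigma).$$
Given $G_2$, the last term has finite posterior mean by (4.7). Lemma 4.1 (2) and the second identity in (4.1) give $E^\pi[\gamma_0|G_2]=\infty$. The posterior expected loss at $\delta$ is therefore infinite.

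Hence $\delta_{\phi,o}$ is the unique minimizer over $\mathbb R^p$, for every data point with $D$ nonsingular. □

### 4.2 An elementary prior for the pivot centre

For the pivot centre, Lemma 4.2 is not needed. Let $\Sigma_{11}$ be the leading $n\times n$ block of $\Sigma$, and consider the following prior.

- Give $(\eta,\Omega)$, where $\Omega=\Sigma_{11}^{-1}$, the density $\eta^{(c-n)/2-1}|\Omega|^{a/2-n-1}$ with $0<\eta<1$.
- Given $(\eta,\Omega)$, let $\theta_1\sim\mathcal N_n(0,\eta^{-1}(1-\eta)\Sigma_{11})$.
- In the regression of the second block on the first, give the matrix $\Lambda\in\mathbb R^{q\times(n+1)}$ of intercepts and slopes Lebesgue measure, and set the residual covariance equal to $I_q$.
- Append the third block by (4.3), with the measure $dG_1\Phi(dG_2)$.

**Proposition 4.1** *Let $p\ge r>n$, $c>0$ and $a>\max(c,n-1)$. The generalized Bayes estimator for this prior is*
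$$X-\frac{\phi_{a,c,q}(X^tS^-X)}{X^tS^-X}\,SS^-X .$$
*It is minimax if $n\ge3$ and (1.5) holds with $k=q$.*

**Proof.** Put $\xi=\theta_1$ and $K=K_*+\|z-\Lambda w\|^2$. Then $\kappa=0$ and $\lambda(K)\propto|\Omega|^{(n+1)/2}$. Integration over $\Lambda$ contributes a constant times $|W|^{-q/2}$. Step (2) above thus gives the same marginal density and the same laws (4.6), with $\mu=0$ and $k=q$.

Under the posterior, $N_2-D\Lambda^t$ is a standard normal matrix. Given $G_2$, the posterior expected loss at a point $\delta$ of the support (4.3) is therefore
$$E^\pi[(\delta_1-\xi)^t\Omega(\delta_1-\xi)]+q\rho(\delta)+\|\delta_2^t-(1,\delta_1^t)C_2\|^2 .$$
The last term vanishes exactly on $\mathcal A$. By Step (3), the stated estimator $\delta^*$ is the unique minimizer on the support.

For any $\delta\ne\delta^*$ in $\mathbb R^p$, the projection of $\delta-\delta^*$ on the range of $\Sigma$ is nonzero for almost every $G_2$. This is clear unless $\delta-\delta^*\perp\mathcal L$, and in that case it was shown in Step (4). So $\delta$ has strictly larger posterior expected loss. Minimaxity follows from Theorem 3.2 (1). □

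## 5 Further Results and Remarks

When $r>n$, the rank of $S$ does not reveal $r$. Theorems 3.2 and 4.1 give an estimator that does not require its value, because $(n-2)/(p-n+3)\le2(n-2)/(r-n+3)$ for $r\le p$.

**Proposition 5.1** *Let $p>n\ge3$, $k=(n+1)(p-n+1)$ and $\phi=\phi_{pk,(n-2)k,k}$. For every $r$ with $n<r\le p$, the same estimator $\delta^{CW}_\phi$ is generalized Bayes, for a prior depending on $r$, and has risk everywhere less than $r$.*

A generalized Bayes estimator is usually found by solving $E^\pi[\Sigma^+(\delta-\theta)]=0$, as in Section 4.2 of Tsukuma and Kubokawa (2014). The prior in Theorem 4.1 has infinite posterior mean precision, so that equation is unavailable. The next theorem shows that, for the Moore-Penrose centre and $p=r$, no prior with locally integrable precision moments would work. It applies to all the functions (1.4).

**Theorem 5.1** *Let $p=r>n$, and let $\phi$ be positive, bounded and real analytic on $(0,\infty)$. Let $f$ be the density of $(X,Y)$. If $\delta_\phi^{CW}$ is generalized Bayes with respect to $\Pi$, then*
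$$\int\big(1+\operatorname{tr}\Sigma^{-1}+\|\Sigma^{-1}\theta\|\big)f(X,Y|\theta,\Sigma)\,d\Pi \tag{5.1}$$
*is not Lebesgue integrable on any nonempty open set of data.*

**Proof.** Put $b=(YY^t)^{-1}YX$, $e=X-Y^tb$, $\psi=\phi(F)/F$ and $u=-\psi b$. Then $F=\|b\|^2$ and $\delta_\phi^{CW}=X+Y^tu$.

Suppose that (5.1) is integrable on a nonempty open set. Neither $\psi'$ nor $\psi+2F\psi'$ vanishes identically, since $\phi$ would then be unbounded. By analyticity, we may shrink the set so that on it $Y$ has rank $n$ and $b$, $e$, $\psi'$ and $\psi+2F\psi'$ are all nonzero. The matrix $\Gamma=\psi I_n+2\psi'bb^t$ is then nonsingular.

Put $Q=YE^\pi[\Sigma^{-1}]$. By Fubini's theorem, $M$ has the locally integrable weak derivatives
$$\nabla_YM=-MQ,\qquad\nabla_XM=-ME^\pi[\Sigma^{-1}(X-\theta)]=MQ^tu.$$
The last equality is the first-order condition for the Bayes estimator. Hence a smooth vector field $(\dot X,\dot Y)$ annihilates the distribution $M$ if and only if
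$$\operatorname{tr}\{(\dot Y-u\dot X^t)^tQ\}=0\quad\text{almost everywhere}. \tag{5.2}$$
Such fields are closed under Lie brackets. They include $V_v=(v,uv^t)$ for every smooth $\mathbb R^p$-valued function $v$.

Differentiating $Y(X-Y^tb)=0$ gives
$$\beta(v):=V_vb=(YY^t)^{-1}\{(1+\phi)Yv+(v^te)u\},\qquad V_vu=-\Gamma\beta(v).$$
In particular, $\beta(Y^t\alpha)=(1+\phi)\alpha$ for $\alpha\in\mathbb R^n$. Applying (5.2) to $[V_v,V_{v'}]$ for constant $v$ and $v'$ yields
$$\beta(v)^t\Gamma Qv'=\beta(v')^t\Gamma Qv. \tag{5.3}$$
By bilinearity, this holds almost everywhere for all $v$ and $v'$ simultaneously.

Let $N=QY^t$, which is positive definite. Taking $v,v'\in\mathcal L$ in (5.3) shows that $N$ commutes with $\Gamma$, and hence with $bb^t$. Thus $Nu=\lambda u$ for some $\lambda>0$. Taking $v'\in\ker\beta$ shows that $Q$ vanishes on $\ker\beta$. Since $\mathbb R^p=\mathcal L\oplus\ker\beta$, we conclude that
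$$Qv=\frac{N\beta(v)}{1+\phi},\qquad u^tQv=\frac{\lambda\,u^t\beta(v)}{1+\phi}\qquad\text{for all }v. \tag{5.4}$$

Now let
$$w=e-\frac{\|e\|^2}{1+\phi}Y^t(YY^t)^{-1}u.$$
Then $w\ne0$ and $\beta(w)=0$. So $Qw=0$, and the field $V'=(w,0)$ satisfies (5.2). Put $\dot w=V_ww$. For the bracket $[V_w,V']$,
$$\dot Y-u\dot X^t=-(V'u)w^t-u\dot w^t.$$
Equations (5.2) and (5.4) therefore give $u^t\beta(\dot w)=0$ almost everywhere.

On the other hand, $V_w$ annihilates $b$, $u$ and $\phi$, while $V_wY=uw^t$ and $V_we=(1+\phi)w$. Applying $V_w$ to the identity $(1+\phi)Yw+(w^te)u=0$ gives
$$\beta(\dot w)=-2(1+\phi)\|w\|^2(YY^t)^{-1}u .$$
Thus $u^t\beta(\dot w)<0$, a contradiction. □

Proposition 4.1 and Theorem 5.1 show that the choice of generalized inverse matters for the Bayesian theory. The sufficient conditions for minimaxity in Section 3 are the same for every centre.

All priors constructed here are improper. This paper does not decide whether the resulting estimators are admissible, or whether a proper Bayes minimax estimator exists for $r>n$.
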